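# SUBOPTIMALITY CONDITIONS FOR HIERARCHICAL PROGRAMS OF ARBITRARY DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a multiplier rule for minimizing a $C^1$ function under constraints built from closed sets and $C^1$ inequalities in Asplund spaces by finitely many intersections, complements, and projections. This class contains multilevel programs with any number of smooth nonconvex levels, smooth pessimistic bilevel programs, and pessimistic programs with equilibrium constraints $0\in G(x,y)+Q(x,y)$, where $G$ and $Q$ have closed graphs. The feasible sets need not be closed, or even Borel. We show that near every suboptimal solution there is a *finite tree* of scenarios on which a *Lagrangian with alternating signs* is almost stationary. The cost multiplier equals one, and no constraint qualification, compactness, or continuity of solution maps is assumed. The estimates hold in the weak\* topology, and hence in norm in finite dimensions. For semialgebraic data the rule singles out finitely many critical values and, after a generic linear perturbation of the cost, finitely many points. For finite-dimensional polyhedral data it yields exact multipliers.

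*Mathematics Subject Classification*: 49J52, 49J53, 90C46, 90C48, 91A65.

*Key words and phrases*: Suboptimality conditions, Multilevel optimization, Pessimistic bilevel programs, Equilibrium constraints, Viability, Sard theorem.

## 1. INTRODUCTION

We consider the problem

$$\text{minimize }\ \varphi(w)\quad\text{subject to }\ w\in W, \tag{1.1}$$

where $\varphi$ is of class $C^1$ and $W$ is given by a *hierarchical system*. Such a system is indexed by a finite rooted tree with root $o$, whose vertices are called *types*. Each type $\tau$ has its own variable, ranging over an Asplund space $Y_\tau$. Let $X_\tau$ be the product of the spaces of the strict ancestors of $\tau$, with $X_o=\{0\}$, and put $V_\tau:=X_\tau\times Y_\tau$. Thus $X_\sigma=V_\tau$ for every child $\sigma$ of $\tau$.

Each type carries a finite family $\mathcal C_\tau$ of closed subsets of $V_\tau$ and a finite family $\mathcal G_\tau$ of $C^1$ functions on $V_\tau$. Starting from the leaves, define

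$$\begin{aligned}
W_\tau&:=\big\{w\in V_\tau\ \big|\ w\in C\ \ (C\in\mathcal C_\tau),\quad g(w)\prec0\ \ (g\in\mathcal G_\tau),\quad w\notin P_\sigma\ \ (\sigma\text{ a child of }\tau)\big\},\\
P_\tau&:=\big\{x\in X_\tau\ \big|\ (x,y)\in W_\tau\text{ for some }y\in Y_\tau\big\},
\end{aligned}\tag{1.2}$$

where $\prec$ means either $\le$ or $<$, depending on $g$. The feasible set in (1.1) is $W:=W_o\subset Y_o$.

The class of sets $P_\tau$ is stable under intersections (merge the two top types), projections (enlarge the top variable), and complements (add a parent with a trivial variable). Therefore (1.2) can express every constraint written with closed sets, $C^1$ inequalities, logical connectives, and finitely many quantifiers. Here are the main examples.

• *Multilevel programs.* Let $x=(x_1,\dots,x_k)\in\mathbb R^n$, and let player $i$ have a cost $f_i(x)$ and a vector constraint $g_i(x)\le0$, both of class $C^1$. Starting from $S_{k+1}:=\mathbb R^n$, put

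$$\begin{aligned}
\Gamma_i&:=\{x\in S_{i+1}\mid g_i(x)\le0\},\\
S_i&:=\{x\in\Gamma_i\mid f_i(x)\le f_i(x')\text{ whenever }x'\in\Gamma_i\text{ and }x'_j=x_j\text{ for }j<i\}.
\end{aligned}\tag{1.3}$$

The leader minimizes $f_1$ over $\Gamma_1$.

• *Pessimistic programs.* These have the form

$$\text{minimize }\ \psi(x):=\sup_{y\in S(x)}\varphi_0(x,y)\quad\text{subject to }\ x\in\Omega, \tag{1.4}$$

where $S(x)$ is either the solution set of a lower-level program or the equilibrium set

$$S(x)=\{y\mid 0\in G(x,y)+Q(x,y)\}. \tag{1.5}$$

They take the form (1.1) when we minimize $t$ over the pairs $(x,t)\in\Omega\times\mathbb R$ for which no $y\in S(x)$ satisfies $t<\varphi_0(x,y)$.

Problem (1.4) may have no solution even for polynomial data on compact intervals; see Example 3.6. It is thus natural to ask for *suboptimality conditions*, which concern approximate solutions and go back to Ekeland [10]. Bao, Gupta and Mordukhovich [2] developed such conditions for optimistic programs with the constraints (1.5). They observed that the weak form of their conditions has cost multiplier one without any constraint qualification. They also pointed out that their variational arguments require closedness [2, Remark 3.4]. For related single-level results see [1, 5, 15].

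Closedness is lost in (1.2). The set $W$ can be the set of rationals, or an analytic set that is not Borel, so variational principles are not available on it. Nor can one use the normals to the sets $P_\sigma$ one level at a time. Indeed, let

$$P:=\{w\in\mathbb R^2\mid w_2>0\}\cup\{(s,0)\mid s\le0\},\qquad W:=(\mathbb R\times\{0\})\setminus P.$$

The function $\varphi(w)=w_1$ is bounded below on $W$. Yet all normals to $P$, to its complement, and to $\mathbb R\times\{0\}$ are orthogonal to $\nabla\varphi$.

Earlier results treat a few levels or assume regularity. Jongen, Rückmann and Stein [13] proved a Fritz John rule for generalized semi-infinite programs, whose feasible sets involve one universal quantifier and may be nonclosed. The conditions of Dempe, Mordukhovich and Zemkoho [8, 9] for pessimistic bilevel programs use calmness and qualification conditions that make $\psi$ locally Lipschitzian. Recent work assumes this Lipschitz property [22] or passes to KKT and dual reformulations of the inner problems [18, 20]. The multilevel methods of [19, 21] rely on single-valued responses. We know of no earlier qualification-free rule for the general problems (1.3) and (1.4).

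Our main result, Theorem 3.3, gives such a rule for every problem (1.1). Near each suboptimal solution one can choose finitely many almost feasible values of the inner variables, arranged in a tree, together with multipliers. The associated Lagrangian, whose terms change sign from one generation to the next, is almost stationary in all variables, and complementary slackness almost holds.

A condition with unbounded multipliers at nearby points could be satisfied everywhere. Theorem 4.4 rules this out for semialgebraic data. In that case the trees produce exactly the normal cone to $\operatorname{cl}W$ on a dense open part of this set, and they have only finitely many critical values.

The proof replaces minimization by motion. If no tree of multipliers exists, we construct a feasible curve along which the cost decreases too much. An existential constraint is preserved by moving its witness along the curve. A universal constraint is preserved because a counterexample could be moved backward to the starting point. Neither step requires $W_\tau$ or $P_\tau$ to be closed. Lifting motions through projections is in the spirit of Thom's isotopy lemma, and we construct the lifts by proximal aiming [7, Chapter 4].

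Section 2 collects the tools. Section 3 proves the main theorem and specializes it to (1.3) and (1.4). Section 4 treats pointwise conditions in finite dimensions and their sharpness.

Products carry the maximum norm. For a finite-dimensional subspace $L\subset Y$ and $y^*\in Y^*$ we write

$$\|y^*\|_L:=\sup\{\langle y^*,v\rangle\mid v\in L,\ \|v\|\le1\}.$$

These seminorms generate the weak\* topology. A feasible point is *$\varepsilon$-optimal* if its cost is less than the infimum plus $\varepsilon$.

## 2. TOOLS OF VARIATIONAL ANALYSIS

We use the constructions of [17]. The *Fréchet normal cone* to $C\subset V$ at $u\in C$ is

$$\widehat N(u;C):=\Big\{u^*\in V^*\ \Big|\ \limsup_{w\to u,\ w\in C}\frac{\langle u^*,w-u\rangle}{\|w-u\|}\le0\Big\}.$$

In finite dimensions, the *limiting normal cone* $N(u;C)$ consists of the limits of $u_k^*\in\widehat N(u_k;C)$ as $u_k\to u$. The *Fréchet coderivative* of a multifunction $G$ at $p\in\operatorname{gph}G$ is

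$$\widehat D^*G(p)(z^*):=\{w^*\mid(w^*,-z^*)\in\widehat N(p;\operatorname{gph}G)\}.$$

The Asplund property is used only through Fabian's weak fuzzy sum rule [11], see also [2, Theorem 2.2]. We need it for two indicator functions.

**Theorem 2.1.** (weak fuzzy intersection rule). *Let $C$ and $D$ be closed subsets of an Asplund space, and let $u^*\in\widehat N(u;C\cap D)$. For every $\eta>0$ and every weak\* neighborhood $U$ of the origin there are $u_1\in C$ and $u_2\in D$ within distance $\eta$ of $u$ such that*

$$u^*\in\widehat N(u_1;C)+\widehat N(u_2;D)+U.$$

The following classical fact bounds the size of our trees.

**Lemma 2.2.** (finite alternative). *Let $B$ be a nonempty compact convex subset of an $n$-dimensional space, and let $\{a_i\}$ be a family of affine functions. Suppose that every convex combination of at most $n+1$ of them is nonpositive somewhere on $B$. Then all $a_i$ are nonpositive at a common point of $B$.*

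*Proof.* By Helly's theorem it suffices to consider functions $a_1,\dots,a_r$ with $r\le n+1$. If they have no such point, the compact convex set $(a_1,\dots,a_r)(B)$ misses the nonpositive orthant. Strict separation gives a convex combination that is positive on $B$. ■

The last tool is a viability result in which one component of the trajectory is prescribed.

**Lemma 2.3.** (local lifting of curves). *Let $V=X\times Y$ be Asplund, let $E=M\times L$ be a finite-dimensional subspace, and let $\gamma\colon[0,T]\to\gamma(0)+M$ be Lipschitzian, with $T>0$. Let $C_1,\dots,C_m\subset V$ be closed sets containing $w_0=(\gamma(0),y_0)$. Let $F\colon V\rightrightarrows E$ have closed graph and convex values and be bounded on an open neighborhood $O$ of $w_0$.*

*Assume that there are $K>0$ and a set $J\subset[0,T]$ of full measure with the following property. Whenever $t\in J$, $w=(\gamma(t),y)\in O$, $u_j\in C_j\cap O$, and $u_j^*\in\widehat N(u_j;C_j)$, there is $d=(\dot\gamma(t),v)\in F(w)$ with*

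$$\sum_j\langle u_j^*,d\rangle\le K\sum_j\|u_j^*\|_E\,\|u_j-w\|. \tag{2.1}$$

*Then for some $\theta>0$ there is a Lipschitzian curve $w\colon[0,\theta]\to(w_0+E)\cap\bigcap_jC_j$ that starts at $w_0$, has $X$-component $\gamma$, and satisfies $\dot w(t)\in F(w(t))$ a.e.*

*Proof.* Equip $E$ with an inner product $(\cdot,\cdot)$ and its norm $|\cdot|$. Put $A:=w_0+E$ and $D_j:=C_j\cap A$.

Suppose that $u_j\in O$ is a nearest point of $D_j$ to $u_j+n_j$, where $n_j\in E$. Any continuous linear extension of $(n_j,\cdot)$ belongs to $\widehat N(u_j;C_j\cap A)$, and normals to $A$ vanish on $E$. By Theorem 2.1, $(n_j,\cdot)$ is a limit of restrictions to $E$ of Fréchet normals to $C_j$ at points tending to $u_j$. Since $F(w)$ is compact, we can pass to the limit in (2.1). For $t\in J$ and $w=(\gamma(t),y)\in A\cap O$ this gives $d=(\dot\gamma(t),v)\in F(w)$ with

$$\sum_j(n_j,d)\le K'\sum_j|n_j|\,|u_j-w|, \tag{2.2}$$

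where $K'$ depends only on $K$ and the two norms on $E$.

Let $R>0$ bound both $|d|$ for $d\in F(O)$ and the Lipschitz constant of $(\gamma,0)$ in the norm $|\cdot|$. Choose $\theta\in(0,T]$ so that $\{w\in A\mid|w-w_0|\le2R\theta\}\subset O$. For $N\in\mathbb N$ put $h:=\theta/N$ and $t_k:=kh$. We construct points $w_k=(\gamma(t_k),y_k)\in A$ with $|w_k-w_0|\le Rt_k$.

Given $w_k$ with $k<N$, let $u_j$ be a nearest point of $D_j$ to $w_k$, and put $n_j:=w_k-u_j$. Then $|n_j|\le R\theta$ and $u_j\in O$. Consider the compact convex set

$$H_k:=\Big\{d\in\overline{\operatorname{co}}\bigcup_{w\in A,\ |w-w_k|\le Rh}F(w)\ \Big|\ \sum_j(n_j,d)\le K'\sum_j|n_j|\big(|n_j|+Rh\big)\Big\}.$$

By (2.2) at $w=(\gamma(t),y_k)$, its projection on $M$ contains $\dot\gamma(t)$ for a.e. $t\in[t_k,t_{k+1}]$. Hence this projection contains the mean value $(\gamma(t_{k+1})-\gamma(t_k))/h$. Take $d_k\in H_k$ over this mean value and put $w_{k+1}:=w_k+hd_k$.

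The numbers $\Delta_k:=\sum_j\operatorname{dist}^2(w_k;D_j)$, computed in $|\cdot|$, satisfy $\Delta_0=0$ and

$$\Delta_{k+1}\le\sum_j|n_j+hd_k|^2\le(1+2K'h)\Delta_k+mR^2(2K'\theta+1)h^2.$$

Thus $\max_k\Delta_k=O(h)$. The polygons through the points $w_k$ are $R$-Lipschitzian, so a subsequence converges uniformly as $N\to\infty$. The limit $w(\cdot)$ lies in every $D_j$ and has $X$-component $\gamma$.

Let $w$ be differentiable at $t\in(0,\theta)$, and let $\eta>0$. Since $F$ is bounded on $O$ and has closed graph, its values near $w(t)$ lie in the closed convex set $F(w(t))+\{d\mid|d|\le\eta\}$. For large $N$ this set contains the velocities of the polygons on a fixed interval around $t$. It therefore contains the difference quotients of $w$ there, and so it contains $\dot w(t)$. Letting $\eta\downarrow0$ completes the proof. ■

## 3. WEAK SUBOPTIMALITY CONDITIONS

Fix $\delta>0$ and finite-dimensional subspaces $L_\tau\subset Y_\tau$. Let $M_\tau\subset X_\tau$ be the product of the subspaces of the strict ancestors of $\tau$, and put $E_\tau:=M_\tau\times L_\tau$. The next definition is recursive, starting from the leaves.

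**Definition 3.1.** (trees of multipliers). A *$\delta$-tree $\mathcal A$ of type $\tau$ over $x\in X_\tau$* consists of:

(a) a *root point* $w=(x,y)\in V_\tau$ with $\operatorname{dist}(w;W_\tau)<\delta$;

(b) numbers $\lambda_g\ge0$ for $g\in\mathcal G_\tau$;

(c) points $u_C\in C$ with $\|u_C-w\|<\delta$ and normals $u_C^*\in\widehat N(u_C;C)$ for $C\in\mathcal C_\tau$;

(d) a list, possibly empty, of at most $\dim L_\tau+1$ *branches* $\mathcal B_k$, each of which is a $\delta$-tree over $w$ whose type is a child of $\tau$.

Its dual pair in $X_\tau^*\times Y_\tau^*$ and its two errors are

$$\begin{aligned}
\big(x^*(\mathcal A),y^*(\mathcal A)\big)&:=\sum_g\lambda_g\nabla g(w)+\sum_Cu_C^*-\sum_kx^*(\mathcal B_k),\\
c(\mathcal A)&:=\sum_g\lambda_g|g(w)|+\sum_C\|u_C^*\|_{E_\tau}\|u_C-w\|+\sum_ke(\mathcal B_k),\\
e(\mathcal A)&:=c(\mathcal A)+(1+\|y\|)\,\|y^*(\mathcal A)\|_{L_\tau}.
\end{aligned}\tag{3.1}$$

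To interpret (3.1), unfold a tree $\mathcal A$ of type $o$. Each vertex $a$ has a depth $|a|$, a type $\tau(a)$, and a variable $y_a$. Its point $w_a$ lists the variables along the path from the root to $a$. Define the *alternating Lagrangian*, as a function of all the $y_a$, by

$$\mathcal L:=\varphi(w_{\rm root})+\sum_a(-1)^{|a|}\Big[\sum_g\lambda_{a,g}\,g(w_a)+\sum_C\langle u_{a,C}^*,w_a-u_{a,C}\rangle\Big].$$

Then $\nabla_{y_{\rm root}}\mathcal L=\nabla\varphi(w_{\rm root})+y^*(\mathcal A)$, while

$$c(\mathcal A)=\sum_{a\ne{\rm root}}(1+\|y_a\|)\|\nabla_{y_a}\mathcal L\|_{L_{\tau(a)}}+\sum_a\Big[\sum_g\lambda_{a,g}|g(w_a)|+\sum_C\|u_{a,C}^*\|_{E_{\tau(a)}}\|u_{a,C}-w_a\|\Big].$$

So $c(\mathcal A)$ measures the failure of stationarity in the inner variables and of complementary slackness.

We use two immediate properties of trees.

**(H)** Multiplying all the multipliers $\lambda$ and $u^*$ of a tree by $\alpha\ge0$ multiplies $x^*$, $y^*$, $c$, and $e$ by $\alpha$.

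**(C)** Replace $x$ by a nearby point $x'$ and keep all $y_a$, $\lambda$, $u$, and $u^*$ fixed. The result is a $\delta$-tree over $x'$, because the inequalities in (a) and (c) are strict. Its quantities (3.1) depend continuously on $x'$.

Given $K>0$, let $F_\tau(w)$ be the set of all $d\in E_\tau$ such that

$$\langle\nabla g(w),d\rangle\le K|g(w)|,\qquad-\langle x^*(\mathcal B),d\rangle\le Ke(\mathcal B) \tag{3.2}$$

for all $g\in\mathcal G_\tau$ and all $\delta$-trees $\mathcal B$ over $w$ whose type is a child of $\tau$. The mapping $F_\tau$ has convex values, and its graph is closed by (C).

A *$\tau$-trajectory* is a Lipschitzian curve in $V_\tau$ that has increments in $E_\tau$, lies in every $C\in\mathcal C_\tau$, and satisfies $\dot w\in F_\tau(w)$ a.e. The following lemma takes the place of closedness.

**Lemma 3.2.** (transport of feasibility). *For every $K>0$ and every type $\tau$ the following hold.*

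(i) *A $\tau$-trajectory that starts in $W_\tau$ remains in $W_\tau$.*

(ii) *Let $\gamma\colon[0,T]\to X_\tau$ be Lipschitzian with increments in $M_\tau$. Suppose that, for a.e. $t$,*

$$\langle x^*(\mathcal A),\dot\gamma(t)\rangle\le Ke(\mathcal A)\quad\text{for all $\delta$-trees $\mathcal A$ of type $\tau$ over $\gamma(t)$}. \tag{3.3}$$

*Then $\gamma(0)\in P_\tau$ implies $\gamma(T)\in P_\tau$.*

*Proof.* We argue by induction from the leaves, assuming (ii) for all children of $\tau$.

To prove (i), take a $\tau$-trajectory with $w(0)\in W_\tau$. For $g\in\mathcal G_\tau$ the function $q(t):=g(w(t))$ is absolutely continuous and $\dot q\le K|q|$. On any interval where $q>0$, the function $q(t)\exp(-Kt)$ is nonincreasing. Since $q(0)\le0$, it follows that $q\le0$ throughout. Then $q(t)\exp(Kt)$ is nonincreasing, so a strict inequality is preserved as well.

Suppose that $w(t_1)\in P_\sigma$ for a child $\sigma$ of $\tau$. By the second inequality in (3.2), the reversed curve $t\mapsto w(t_1-t)$ satisfies (3.3) for the type $\sigma$. The induction hypothesis gives $w(0)\in P_\sigma$, contrary to $w(0)\in W_\tau$. This proves (i).

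To prove (ii), let $\ell$ be a Lipschitz constant of $\gamma$ and put

$$F(x,y):=\big\{(p,v)\in F_\tau(x,y)\ \big|\ \|p\|\le\ell,\ \|v\|\le K(1+\|y\|)\big\}.$$

We claim that Lemma 2.3 applies to $F$ and the sets $C\in\mathcal C_\tau$, starting at any time $t_1<T$ from any point $w_1=(\gamma(t_1),y_1)\in W_\tau$.

Let $O$ be the open ball of radius $\delta/2$ about $w_1$. Fix $t$ at which $\dot\gamma(t)$ exists and (3.3) holds. Fix also $w=(\gamma(t),y)\in O$, points $u_C\in C\cap O$, and normals $u_C^*\in\widehat N(u_C;C)$. For $d=(\dot\gamma(t),v)$ consider the following affine functions of $v\in L_\tau$:

$$\begin{gathered}
\langle\nabla g(w),d\rangle-K|g(w)|,\qquad-\langle x^*(\mathcal B),d\rangle-Ke(\mathcal B),\\
\sum_C\langle u_C^*,d\rangle-K\sum_C\|u_C^*\|_{E_\tau}\|u_C-w\|,
\end{gathered}\tag{3.4}$$

where $g$ and $\mathcal B$ range as in (3.2). By (H) and the choice of $O$, any convex combination of at most $\dim L_\tau+1$ of them equals

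$$\langle x^*(\mathcal A),\dot\gamma(t)\rangle+\langle y^*(\mathcal A),v\rangle-Kc(\mathcal A)$$

for some $\delta$-tree $\mathcal A$ of type $\tau$ with root point $w$. Its minimum over the ball $\|v\|\le K(1+\|y\|)$ of $L_\tau$ is

$$\langle x^*(\mathcal A),\dot\gamma(t)\rangle-Ke(\mathcal A),$$

which is nonpositive by (3.3). Lemma 2.2 gives a point $v$ of this ball at which all the functions (3.4) are nonpositive. Then $d\in F(w)$ and (2.1) holds, which proves the claim.

Now choose $y_0$ with $(\gamma(0),y_0)\in W_\tau$. Call a *lift* any $\tau$-trajectory $w=(\gamma,y)$ on an interval $[0,t_1]$ with $y(0)=y_0$ and $\dot w\in F(w)$ a.e. By Gronwall's inequality all lifts have a common Lipschitz constant. The union of a chain of lifts therefore extends by continuity to a lift on a closed interval, and Zorn's lemma gives a maximal lift.

By (i) its endpoint belongs to $W_\tau$. If $t_1<T$, the claim would allow us to prolong it. Hence $t_1=T$ and $\gamma(T)\in P_\tau$. ■

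We can now prove the main result.

**Theorem 3.3.** (suboptimality conditions for hierarchical programs). *Consider problem* (1.1), (1.2), *where the spaces $Y_\tau$ are Asplund, the sets in $\mathcal C_\tau$ are closed, and $\varphi$ and the functions in $\mathcal G_\tau$ are $C^1$. Let $\varepsilon,\nu>0$, and let $\bar w\in W$ satisfy*

$$\varphi(\bar w)<\inf\{\varphi(w)\mid w\in W,\ \|w-\bar w\|\le\nu\}+\varepsilon. \tag{3.5}$$

*Then for any finite-dimensional subspaces $L_\tau\subset Y_\tau$ and any $\delta>0$ there are a point $\widehat w\in W$ and a $\delta$-tree $\mathcal A$ of type $o$, with root point $w$ and at most $\dim L_o$ branches, such that*

$$\|\widehat w-\bar w\|\le\nu,\qquad\varphi(\widehat w)\le\varphi(\bar w),\qquad\|w-\widehat w\|<\delta, \tag{3.6}$$

$$\|\nabla\varphi(w)+y^*(\mathcal A)\|_{L_o}\le\frac\varepsilon\nu,\qquad c(\mathcal A)\le\delta. \tag{3.7}$$

*Proof.* Put $\beta:=\varepsilon/\nu$, $K:=\beta/\delta$, and

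$$W':=\{w\in W\mid\|w-\bar w\|\le\nu,\ \varphi(w)\le\varphi(\bar w)\}.$$

Suppose that the conclusion fails. Then

$$\|\nabla\varphi(w)+y^*(\mathcal A)\|_{L_o}+Kc(\mathcal A)>\beta \tag{3.8}$$

for every $\delta$-tree of type $o$ with at most $\dim L_o$ branches whose root point satisfies $\operatorname{dist}(w;W')<\delta$. Define

$$F(w):=\{v\in F_o(w)\mid\|v\|\le1,\ \langle\nabla\varphi(w),v\rangle\le-\beta\}.$$

We check that Lemma 2.3, with $X=\{0\}$, applies to $F$ at every point $\widehat w\in W'$. Let $O$ be the open ball of radius $\delta/2$ about $\widehat w$. Fix $w\in O$, points $u_C\in C\cap O$, and normals $u_C^*\in\widehat N(u_C;C)$. Add the function

$$a_0(v):=\langle\nabla\varphi(w),v\rangle+\beta$$

to the family (3.4), where now $d=v$, and take a convex combination of at most $\dim L_o+1$ members.

If $a_0$ has weight zero, the combination is nonpositive at $v=0$. Otherwise it is a positive multiple of

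$$\beta+\langle\nabla\varphi(w)+y^*(\mathcal A),v\rangle-Kc(\mathcal A),$$

where $\mathcal A$ has root point $w$ and at most $\dim L_o$ branches. By (3.8) the minimum of this function over the unit ball of $L_o$ is negative. Lemma 2.2 thus gives $v\in F(w)$ satisfying (2.1).

Consider the $o$-trajectories on intervals $[0,t_1]\subset[0,\nu]$ with $w(0)=\bar w$ and $\dot w\in F(w)$ a.e. They are $1$-Lipschitzian, lie in $W$ by Lemma 3.2(i), and satisfy

$$\varphi(w(t))\le\varphi(\bar w)-\beta t.$$

Hence they lie in $W'$, and Lemma 2.3 prolongs them whenever $t_1<\nu$. As in the preceding proof, a maximal one is defined on $[0,\nu]$. Its endpoint is feasible, lies within distance $\nu$ of $\bar w$, and has cost at most $\varphi(\bar w)-\varepsilon$. This contradicts (3.5). ■

For multilevel programs, each nonroot vertex of the tree describes a deviation by one follower.

**Corollary 3.4.** (programs with any number of levels). *Let the functions in* (1.3) *be $C^1$, let $\bar x$ be $\varepsilon^2$-optimal for the leader, and let $\delta>0$. Then there is a finite rooted tree, with at most $n+1$ children at each vertex, having the following properties.*

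(a) *Each vertex $a$ carries a player $i(a)$ and a point $x^a$ with $\operatorname{dist}(x^a;\Gamma_{i(a)})<\delta$. The root carries player $1$, and $\|x^{\rm root}-\bar x\|<\varepsilon+\delta$.*

(b) *If $a^-$ is the parent of $a$, then $i(a)>i(a^-)$ and $x_j^a=x_j^{a^-}$ for $j<i(a)$.*

(c) *There are nonnegative multipliers for which the function*

$$\mathcal L=f_1(x^{\rm root})+\sum_a(-1)^{|a|}\sum_{j\ge i(a)}\langle\lambda_{a,j},g_j(x^a)\rangle+\sum_{a\ne{\rm root}}(-1)^{|a|}\mu_a\big[f_{i(a)}(x^a)-f_{i(a)}(x^{a^-})\big]$$

*of the free blocks $y_a=(x_j^a)_{j\ge i(a)}$ satisfies*

$$\|\nabla_{y_{\rm root}}\mathcal L\|\le\varepsilon,\qquad\sum_{a\ne{\rm root}}\|\nabla_{y_a}\mathcal L\|\le\delta.$$

*The absolute values of all products of a scalar multiplier with its constraint add up to at most $\delta$.*

*Proof.* By downward induction, $x\in\Gamma_i$ if and only if two conditions hold. First, $g_j(x)\le0$ for all $j\ge i$. Second, for no $j>i$ is there $x'\in\Gamma_j$ that shares the first $j-1$ blocks with $x$ and has $f_j(x')<f_j(x)$.

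Take as types the increasing sequences of players that start with $1$, the children of a sequence being its extensions by one term. The variable of a type ending in $i$ is a new copy of $(x_i,\dots,x_k)$, which overwrites these blocks in the point of its parent. Its inequalities are $g_j\le0$ for $j\ge i$ and, except at the root, strict decrease of $f_i$ relative to the parent. Then $W=\Gamma_1$. Apply Theorem 3.3 with $L_\tau=Y_\tau$ and with $(\varepsilon^2,\varepsilon)$ in place of $(\varepsilon,\nu)$. ■

Next we treat the pessimistic counterpart of the model in [2]. The coderivatives are not convexified, and $\psi$ need not be semicontinuous.

**Corollary 3.5.** (pessimistic programs with equilibrium constraints). *Consider* (1.4), (1.5) *with Asplund spaces $X,Y,Z$, a closed set $\Omega\subset X$, closed-graph mappings $G,Q\colon X\times Y\rightrightarrows Z$, and $\varphi_0\in C^1$. Suppose that $\inf_\Omega\psi$ is finite and that $\bar x$ is $\varepsilon^2$-optimal, where $0<\varepsilon\le1/2$. Fix $\delta>0$ and finite-dimensional subspaces $L_X,L_Y,L_Z$ of these spaces.*

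*Then there are $x$ with $\|x-\bar x\|\le\varepsilon+\delta$, at most $\dim L_X+1$ pairs $(y_k,z_k)$, weights $\alpha_k\ge0$ with $\sum_k\alpha_k=1$, and elements*

$$x_\Omega^*\in\widehat N(u;\Omega),\quad(x_{G,k}^*,y_{G,k}^*)\in\widehat D^*G(p_k)(z_{G,k}^*),\quad(x_{Q,k}^*,y_{Q,k}^*)\in\widehat D^*Q(q_k)(z_{Q,k}^*),$$

*where $u$, $p_k$, $q_k$ lie within $\delta$ of $x$, $(x,y_k,z_k)$, $(x,y_k,-z_k)$, respectively, such that*

$$\begin{gathered}
\Big\|x_\Omega^*+\sum_k\big(\alpha_k\nabla_x\varphi_0(x,y_k)-x_{G,k}^*-x_{Q,k}^*\big)\Big\|_{L_X}\le2\varepsilon,\\
\|\alpha_k\nabla_y\varphi_0(x,y_k)-y_{G,k}^*-y_{Q,k}^*\|_{L_Y}+\|z_{G,k}^*-z_{Q,k}^*\|_{L_Z}\le\delta\quad\text{for all }k,\\
\sum_k\alpha_k|\varphi_0(x,y_k)-\psi(\bar x)|\le\varepsilon^2+\delta.
\end{gathered}$$

*Proof.* Let the root have the variable $(x,t)$, the cost $t$, and the closed set $\Omega\times\mathbb R$. Let its only child have the variable $(y,z)$, the inequality $t-\varphi_0(x,y)<0$, and the two closed sets given by $z\in G(x,y)$ and $-z\in Q(x,y)$. Then $W=\{(x,t)\mid x\in\Omega,\ t\ge\psi(x)\}$.

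Apply Theorem 3.3 at $(\bar x,\psi(\bar x))$ with $(\varepsilon^2,\varepsilon,\delta/3)$ in place of $(\varepsilon,\nu,\delta)$ and with the subspaces $L_X\times\mathbb R$ and $L_Y\times L_Z$. Let $\alpha_k$ be the multiplier of the inequality in the $k$th branch. The $t$-component of (3.7) gives $|1-\sum_k\alpha_k|\le1/2$.

Dividing all multipliers by $\sum_k\alpha_k$ at most doubles the remaining errors. The first two estimates then follow from (3.1) and (3.7). The third follows from $\sum_k\alpha_k|t-\varphi_0(x,y_k)|\le2\delta/3$ together with $|t-\psi(\bar x)|\le\varepsilon^2+\delta/3$, which holds by (3.6). ■

**Example 3.6.** (a pessimistic bilevel program without solutions). Take in (1.4)

$$\Omega=[-1,1],\qquad\varphi_0(x,y)=x+y,\qquad S(x)=\operatorname{argmin}\{xy\mid-1\le y\le1\}.$$

Then $\psi(x)=x+1$ for $x\le0$ and $\psi(x)=x-1$ for $x>0$. The infimum $-1$ is not attained.

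The system has three types. The root has the variable $(x,t)$ with $x\in\Omega$. Its child has the variable $y$ with $t-x-y<0$ and $\pm y-1\le0$. Its grandchild has the variable $z$ with $x(z-y)<0$ and $\pm z-1\le0$.

For small $r>0$ take $(x,t)=(r,r-1)$ and two branches, $(y_1,z_1)=(-1,-1)$ and $(y_2,z_2)=(1,-1)$, with

$$\mathcal L=t-(t-x-y_1)+\frac1r\,x(z_1-y_1)+(-z_1-1)+\frac12\,x(z_2-y_2).$$

This is a $\delta$-tree for every $\delta>r$. All partial derivatives of $\mathcal L$ vanish except $\partial_{z_2}\mathcal L=-\partial_{y_2}\mathcal L=r/2$, and $c(\mathcal A)=3r$.

The multipliers cannot be kept bounded as the errors tend to zero. Otherwise we would obtain exact ones at $(x,t)=(0,-1)$. The equation $\partial_t\mathcal L=0$ would force a positive multiplier $\alpha$ on $t-x-y_k$ for some $k$. Complementary slackness would give $y_k=-1$, and then $\partial_{y_k}\mathcal L\ge\alpha>0$.

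**Remark 3.7.** (comparison with single-level conditions). For a system with one type, Theorem 3.3 is a weak multiplier rule of the kind proved in [2, 5]. The terms $\lambda|g|$ are those of the complementary approximate KKT condition [1]. The products $\|u^*\|\,\|u-w\|$ occur in refined fuzzy sum rules [6] and in microlocal analysis [14]. The weights $1+\|y\|$ are borrowed from the theory of asymptotic critical values [16].

All our dual estimates are weak\*, including the one for $z_G^*-z_Q^*$. That estimate is stated in norm in [2, Theorem 3.2], but the set (3.12) used to prove it there is a weak\* neighborhood only if $\dim Z<\infty$. We do not claim it in norm for infinite-dimensional $Z$.

## 4. POINTWISE CONDITIONS AND THEIR SHARPNESS

From now on the spaces $Y_\tau$ are Euclidean, $L_\tau=Y_\tau$, and $Y_o=\mathbb R^n$. We write $w(\mathcal A)$ for the root point of a tree. The *shape* of a tree is its underlying rooted tree labeled by types. By Definition 3.1(d) there are only finitely many shapes.

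Let $\Lambda(w)$ be the set of all $\xi\in\mathbb R^n$ such that for every $r>0$ some $r$-tree $\mathcal A$ of type $o$ satisfies

$$\|w(\mathcal A)-w\|+\|y^*(\mathcal A)-\xi\|+c(\mathcal A)\le r. \tag{4.1}$$

The graph of $\Lambda$ is closed, and $\Lambda(w)=\emptyset$ for $w\notin\operatorname{cl}W$. We call $w$ *stationary* if $0\in\nabla\varphi(w)+\Lambda(w)$. We call $s\in\mathbb R$ a *critical value* if for every $r>0$ some $r$-tree $\mathcal A$ of type $o$, with $w=w(\mathcal A)$, satisfies

$$|\varphi(w)-s|+(1+\|w\|)\,\|\nabla\varphi(w)+y^*(\mathcal A)\|+c(\mathcal A)\le r. \tag{4.2}$$

**Theorem 4.1.** (normals and optimal values). *For every finite-dimensional problem* (1.1), (1.2),

$$N(w;\operatorname{cl}W)\subset\Lambda(w)\quad\text{for all }w\in\operatorname{cl}W. \tag{4.3}$$

*Every local minimizer and every cluster point of a minimizing sequence is stationary. If $\inf_W\varphi$ is finite, it is a critical value.*

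*Proof.* Let $\xi\in\widehat N(w;\operatorname{cl}W)$ and $r>0$. Choose $\nu\in(0,r)$ such that $\langle\xi,w'-w\rangle\le2r\nu$ for all $w'\in W$ with $\|w'-w\|\le2\nu$. Choose $\bar w\in W$ with $\|\bar w-w\|\le\nu$ and $\langle\xi,w-\bar w\rangle\le r\nu$. Then (3.5) holds for the cost $-\langle\xi,\cdot\rangle$ with $\varepsilon=4r\nu$. Theorem 3.3 with $\delta=r$ gives (4.1) with $8r$ in place of $r$. Hence $\xi\in\Lambda(w)$, and (4.3) follows because the graph of $\Lambda$ is closed.

Local minimizers and cluster points of minimizing sequences minimize $\varphi$ locally on $\operatorname{cl}W$. They are therefore stationary by (4.3).

Finally, let $\bar w$ be $r$-optimal. Apply Theorem 3.3 with $\varepsilon=r$, $\nu=1+\|\bar w\|$, and $\delta\le\min\{r,1\}$. The root point satisfies $1+\|w\|\le3\nu$, so the middle term in (4.2) is at most $3r$. For small $\delta$, uniform continuity on a ball gives $|\varphi(w)-\inf_W\varphi|\le2r$. Since $r$ is arbitrary, the infimum is a critical value. ■

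An *exact tree* is defined as in Definition 3.1, with the requirements

$$w_a\in\operatorname{cl}W_{\tau(a)},\qquad u_{a,C}=w_a,\qquad u_{a,C}^*\in N(w_a;C)$$

at all vertices in place of (a) and (c), and with $c(\mathcal A)=0$.

**Theorem 4.2.** (exact multipliers). *Let $\xi\in\Lambda(w)$, and assume one of the following conditions.*

(a) *All functions in the families $\mathcal G_\tau$ are affine, and all sets in the families $\mathcal C_\tau$ are finite unions of convex polyhedra.*

(b) *The projection of $W_\tau$ on $Y_\tau$ is bounded for each $\tau\ne o$, and every exact tree of type $o$ with root point $w$ and $y^*=0$ has only zero multipliers.*

*Then $\xi=y^*(\mathcal A)$ for an exact tree with root point $w$. In particular, if $w$ is stationary, all partial gradients of the alternating Lagrangian vanish on some exact tree with root point $w$.*

*Proof.* Take trees $\mathcal A^k$ of a fixed shape that satisfy (4.1) with $r=1/k$.

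In case (b) we may assume that all the points $w_a^k$ converge. If the multipliers were unbounded, we could divide them by the sum of their norms and pass to the limit along a subsequence. This would give an exact tree with $y^*=0$ and a nonzero multiplier. So they are bounded, and a convergent subsequence gives the required tree.

In case (a), Fourier–Motzkin elimination shows that each $W_\tau$ is a Boolean combination of finitely many half-spaces. Hence $\operatorname{cl}W_\tau$ is a finite union of convex polyhedra. The hyperplanes defining $C\in\mathcal C_\tau$ divide it into finitely many relatively open convex cells, and $\widehat N(\cdot;C)$ is a constant polyhedral cone on each cell. Passing to a subsequence, we may assume at each vertex $a$ that:

- $\operatorname{dist}(w_a^k;\Pi_a)\to0$ for a fixed convex polyhedron $\Pi_a\subset\operatorname{cl}W_{\tau(a)}$;
- $u_{a,C}^k$ stays in a fixed cell $R_{a,C}$;
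- for each $g$, either $g(w_a^k)\to0$, in which case we call $g$ active, or $\lambda_{a,g}^k\to0$.

The conditions $w_{\rm root}=w$, $w_a\in\Pi_a$, $w_a\in\operatorname{cl}R_{a,C}$, and $g(w_a)=0$ for active $g$ form a finite linear system in the variables $y_a$. It is solvable up to arbitrarily small errors, so it has a solution by Farkas' lemma. We use this solution as the points of the exact tree.

Replace the multipliers of the inactive functions by zero. The remaining multipliers range over a fixed polyhedral cone. The collection of the vectors $y^*$ of all subtrees depends linearly on them, with coefficients that do not depend on the points. The image of this cone is closed, so it contains the limit collection, which is $\xi$ at the root and zero elsewhere. Finally, the Fréchet normal cone on $R_{a,C}$ is contained in $N(w_a;C)$ because $w_a\in\operatorname{cl}R_{a,C}$. ■

Case (a) covers linear programs with any number of levels.

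We turn to sharpness. We use standard facts about semialgebraic sets [3]: the Tarski–Seidenberg theorem, $C^1$ cell decomposition, semialgebraic choice, and the basic properties of dimension. We also use that a semialgebraic function of $r\downarrow0$ is either eventually zero or asymptotic to a nonzero multiple of a power of $r$. The next lemma is a form of Puiseux's theorem with parameters, and we include a short proof.

**Lemma 4.3.** (derivatives in a parameter). *Let $I$ be an open interval and let $h\colon I\times(0,1)\to\mathbb R^p$ be semialgebraic. For all but finitely many $s\in I$ there is $\kappa>0$ such that $\partial_sh(s,r)$ exists and*

$$\|\partial_sh(s,r)\|\le\kappa\|h(s,r)\|\quad\text{for all small }r>0.$$

*Proof.* It suffices to take $p=1$. The exceptional set is semialgebraic, so it contains an interval if it is infinite. By cell decomposition we may shrink this interval to $I'$ so that $h$ is $C^1$ and of constant sign on a rectangle $I'\times(0,r_0)$. This sign is not zero, since the points of $I'$ are exceptional.

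Put $q:=\partial_sh/h$. For each $s\in I'$ the function $q(s,\cdot)$ is unbounded near zero. Hence there is an integer $k>1/r_0$ with $|q(s,r)|\ge r^{-1/k}$ for all $r<1/k$. One value of $k$ serves for infinitely many $s$, and thus for a whole interval $[s_0,s_1]$. By continuity $q(\cdot,r)$ has constant sign there, and so

$$\Big|\log\frac{h(s_1,r)}{h(s_0,r)}\Big|\ge(s_1-s_0)\,r^{-1/k}.$$

The left-hand side is $O(|\log r|)$, a contradiction. ■

The first assertion below is modeled on the projection formula of [4], and the last on the Sard theorems of [12, 16].

**Theorem 4.4.** (sharpness for semialgebraic data). *Suppose that $\varphi$ and all the sets and functions in the families $\mathcal C_\tau$ and $\mathcal G_\tau$ are semialgebraic. Then:*

(i) *There is a finite partition of $\operatorname{cl}W$ into semialgebraic $C^1$ manifolds $\Sigma$ such that $\Lambda(w)\subset(T_w\Sigma)^\perp$ for all $w\in\Sigma$.*

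(ii) *The equality $\Lambda(w)=N(w;\operatorname{cl}W)$ holds on a dense relatively open subset of $\operatorname{cl}W$.*

(iii) *For all $b\in\mathbb R^n$ outside a semialgebraic set of dimension less than $n$, the cost $\varphi-\langle b,\cdot\rangle$ has finitely many stationary points.*

(iv) *The set of critical values of $\varphi$ is finite.*

*Proof.* All the sets $W_\tau$, the graph of $\Lambda$, and the set of critical values are semialgebraic, since there are finitely many shapes.

*Step 1: an estimate for families of trees.* Let $\mathcal A(s,r)$, for $(s,r)\in I\times(0,1)$, be a semialgebraic family of $r$-trees of type $o$ with a fixed shape. A dot denotes differentiation in $s$. Apply Lemma 4.3 to all the functions $y_a$, $g(w_a)$, and $w_a-u_{a,C}$. For all but finitely many $s$ there is $\kappa$ such that, for small $r$,

$$\|\dot y_a\|\le\kappa\|y_a\|,\qquad|\langle\nabla g(w_a),\dot w_a\rangle|\le\kappa|g(w_a)|,\qquad\|\dot w_a-\dot u_{a,C}\|\le\kappa\|w_a-u_{a,C}\|.$$

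The curve $u_{a,C}(\cdot,r)$ lies in $C$ on both sides of $s$, so $\langle u_{a,C}^*,\dot u_{a,C}\rangle=0$. Therefore

$$|\langle u_{a,C}^*,\dot w_a\rangle|\le\kappa\|u_{a,C}^*\|\,\|w_a-u_{a,C}\|.$$

Induction from the leaves in (3.1) now gives, for every subtree $\mathcal B$ with root point $(x,y)$,

$$|\langle x^*(\mathcal B),\dot x\rangle+\langle y^*(\mathcal B),\dot y\rangle|\le\kappa c(\mathcal B),\quad\text{and hence}\quad|\langle x^*(\mathcal B),\dot x\rangle|\le\kappa e(\mathcal B).$$

For the whole tree, with $w=w(\mathcal A)$, we obtain

$$|\langle y^*(\mathcal A),\dot w\rangle|\le\kappa c(\mathcal A),\qquad\|\dot w\|\le\kappa\|w\|. \tag{4.4}$$

*Step 2: proof of* (iv). If the set of critical values is infinite, it contains an interval. A tree that serves in (4.2) for some $r$ serves for every larger $r$. Hence for each critical value one shape serves for all $r$, and one shape serves on a whole subinterval $I$. Semialgebraic choice gives a family $\mathcal A(s,r)$ as in Step 1 that satisfies (4.2).

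Apply Lemma 4.3 also to $\varphi(w)-s$. For all but finitely many $s\in I$ it gives $\langle\nabla\varphi(w),\dot w\rangle\to1$ as $r\downarrow0$. On the other hand, (4.2) and (4.4) yield

$$|\langle\nabla\varphi(w),\dot w\rangle|\le\kappa\|w\|\,\|\nabla\varphi(w)+y^*(\mathcal A)\|+\kappa c(\mathcal A)\le\kappa r,$$

a contradiction.

*Step 3: proof of* (i). Let $\Sigma\subset\operatorname{cl}W$ be a semialgebraic $C^1$ manifold, and put

$$B:=\{w\in\Sigma\mid\Lambda(w)\not\subset(T_w\Sigma)^\perp\}.$$

This set is empty if $\dim\Sigma=0$. Suppose that $\dim B=\dim\Sigma>0$. On some nonempty relatively open part of $\Sigma$ there is then a continuous semialgebraic selection of $\Lambda(w)\setminus(T_w\Sigma)^\perp$. Restricting it to a suitable semialgebraic $C^1$ curve $\zeta$ in $\Sigma$, we get a semialgebraic function $\xi(s)\in\Lambda(\zeta(s))$ with $\langle\xi(s),\dot\zeta(s)\rangle\ne0$ on an interval.

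As in Step 2, choose on a subinterval a family $\mathcal A(s,r)$ satisfying (4.1) for the pair $(\zeta(s),\xi(s))$. Lemma 4.3, applied to $w-\zeta(s)$, gives $\dot w\to\dot\zeta(s)$ as $r\downarrow0$ for all but finitely many $s$. Passing to the limit in (4.4), we obtain $\langle\xi(s),\dot\zeta(s)\rangle=0$, a contradiction.

Thus $\dim B<\dim\Sigma$. Start with any finite partition of $\operatorname{cl}W$ into semialgebraic $C^1$ manifolds. From each piece keep $\Sigma\setminus\operatorname{cl}B$, and partition the remainder into manifolds of smaller dimension. Repeating this finitely many times proves (i).

*Step 4: proofs of* (ii) *and* (iii). The points near which $\operatorname{cl}W$ coincides with a single piece $\Sigma$ form a dense relatively open set. At these points $N(w;\operatorname{cl}W)=(T_w\Sigma)^\perp$, so (ii) follows from (i) and (4.3).

By (i), the graph of $\Lambda$ lies in finitely many normal bundles, so its dimension is at most $n$. Consider on this graph the semialgebraic map $(w,\xi)\mapsto\nabla\varphi(w)+\xi$. The points $b$ with infinite fibers form a semialgebraic set of dimension less than $n$. The fiber over $b$ projects onto the stationary points of $\varphi-\langle b,\cdot\rangle$, which proves (iii). ■

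**Remark 4.5.** (scope of the pointwise conditions). By Theorems 4.1 and 4.4, a finite optimal value of a semialgebraic hierarchical program belongs to a finite set determined by the multiplier rule. This holds even if every minimizing sequence is unbounded.

The cone $\Lambda$ depends on the description of $W$, and equality in (4.3) can fail at exceptional points even for one level. For instance, the inequalities $w_2^2\le0$ and $w_1w_2\le0$ describe the horizontal axis in $\mathbb R^2$. The multipliers $1/(2r)$ and $1/r$ at the point $(-r,r)$ show that $(1,0)\in\Lambda(0)$. Thus assertion (ii) of Theorem 4.4 cannot be extended to all points.
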